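\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Star Inventory Routing with Facility Location and a Limited Fleet}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the Star Inventory Routing Problem with Facility Location (SIRPFL), one opens depots in a metric space and schedules direct deliveries so as to minimize opening, routing and monotone holding costs. Jiao and Ravi gave approximation ratios $12$, $24$ and $48$ for its three variants, and Byrka and Lewandowski lowered them to $1.488$, $3.236$ and $6.029$. Both papers assume an unlimited fleet. We obtain smaller ratios when the depots share a fleet that can make only $K_s$ trips on day $s$. Our guarantees are bicriteria: the optimum obeys the limits, and the algorithm exceeds them by a bounded amount.

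For the uncapacitated variant and every $L\ge2$, we achieve ratio $\alpha_1L/(L-1)+\eps$ with $\lceil LK_s\rceil$ trips on day $s$, where $\alpha_1=1.463\ldots$ is the approximation threshold of facility location. We also achieve ratio $2.373$ with either $2K_s$ or $(1+\eps)K_s+O(1/\eps)$ trips. Unless $\mathrm P=\mathrm{NP}$, no finite ratio is possible within the limits, and no fixed $L$ allows ratios arbitrarily close to $\alpha_1$. With $O(1/\eps^2)K_s$ trips, we obtain $2.373+\eps$ for the capacitated splittable variant and $3.236+\eps$ for the unsplittable one. For additive holding costs these become $\alpha_1+\eps$ and $2.373+\eps$.

\keywords{Inventory Routing \and Facility Location \and Limited Fleet \and Bicriteria Approximation.}
\end{abstract}

\section{Introduction}
A supplier who manages the inventories of its retailers has to decide where to place depots and when to deliver. A nearby depot makes frequent deliveries cheap, while a distant one pushes a retailer toward fewer deliveries and more stock. Jiao and Ravi~\cite{JR} modeled this trade-off with direct trips from depots to clients and proved that it can be approximated within a constant factor.

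Their model allows any number of trips on a day. The clients are therefore independent once the depots are chosen, and both their algorithms and the later ones of Byrka and Lewandowski~\cite{BL} rely on this. With a finite fleet, clients compete for delivery days. The days that a client wants depend on its distance to the open depots, so rounding the depots can crowd many clients onto one day. We show how to prevent this while keeping the cost ratio arbitrarily close to the best possible for facility location alone.

\subsection{Problem Definitions}
An instance of SIRPFL has a metric $w$ on a set $V$, in which distinct points may be at distance zero, opening costs $f_u\ge0$, and days $1,\dots,T$. Client $v\in V$ needs $d^v_t\ge0$ units by day $t$. Delivering one of these units on day $s\le t$ has holding cost $h^v_{s,t}\ge0$. As in~\cite{JR}, holding costs are always \emph{monotone}, meaning nonincreasing in $s$. Subtracting a constant from the objective, we assume $h^v_{t,t}=0$. The costs are \emph{additive} if $h^v_{s,t}=h^v_s+\dots+h^v_{t-1}$ for nonnegative daily rates $h^v_r$.

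A solution opens a set $S$ of depots and schedules trips. A trip to $v$ costs $w(v,S)=\min_{u\in S}w_{uv}$. The objective is the sum of the opening, trip and holding costs. In the \emph{Uncapacitated} variant a trip carries any amount. In the \emph{Capacitated} variants it carries at most $U$, and every $d^v_t\le U$. A demand may be divided among trips in the \emph{Splittable} variant, but not in the \emph{Unsplittable} one.

We add \emph{daily limits} $K_s\in\{0,1,2,\dots\}\cup\{\infty\}$: at most $K_s$ trips may be made on day $s$, counted over all depots. We assume that some solution obeys the limits, and write $\OPT$ for the least cost of such a solution. The problem of~\cite{JR} is the case in which every $K_s$ is infinite.

\subsection{Contributions}
For $\rho\ge1$, let $\alpha_\rho$ be the root of $\alpha=\rho(1+2e^{-\alpha})$. Then $\alpha_1=1.4630\ldots$, $\alpha_2=2.3728\ldots$ and $\alpha_3=3.2359\ldots$. All our algorithms are deterministic and run in polynomial time.

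\begin{enumerate}
\item For Uncapacitated SIRPFL and every rational $L\ge2$, we find a solution of cost at most $(\alpha_1\frac{L}{L-1}+\eps)\OPT$ with at most $\lceil LK_s\rceil$ trips on each day $s$ (Theorem~\ref{thm:main}). The excess depends on neither the horizon nor the number of clients.

\item For the same variant we obtain ratio $\alpha_2+\eps$ with either $2K_s$ or $(1+\eps)K_s+O(1/\eps)$ trips (Theorem~\ref{thm:small}). If vehicles are bought at a fixed price instead of being limited, this gives an ordinary $(\alpha_2+\eps)$-approximation (Corollary~\ref{cor:price}).

\item We treat both capacitated variants under daily limits (Theorem~\ref{thm:cap}). The table compares the ratios. Ours are stated up to an additive $\eps$.

\begin{center}
\begin{tabular}{l|c|c|c|c|c}
 &\multicolumn{2}{c|}{No limits}&\multicolumn{3}{c}{Daily limits (this paper)}\\
 &\cite{JR}&\cite{BL}&monotone&additive&trips on day $s$\\ \hline
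Uncapacitated&12&1.488&$\alpha_1\approx1.463$&$\alpha_1$&$O(1/\eps)K_s$\\
Splittable&24&3.236&$\alpha_2\approx2.373$&$\alpha_1$&$O(1/\eps^2)K_s$\\
Unsplittable&48&6.029&$\alpha_3\approx3.236$&$\alpha_2$&$O(1/\eps^2)K_s$
\end{tabular}
\end{center}

\item Unless $\mathrm P=\mathrm{NP}$, the excess in the first result is needed in two senses. When every $K_s=1$, no finite ratio is possible with fewer than two trips a day (Theorem~\ref{thm:exact}). For every fixed $L$, the achievable ratios are bounded away from $\alpha_1$ (Theorem~\ref{thm:gap}).
\end{enumerate}

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:uncap} treats the uncapacitated variant, and Section~\ref{sec:cap} the capacitated ones. Section~\ref{sec:concl} lists open questions. The Appendix contains the hardness proofs and the facility location subroutine.

\section{Related Work}\label{sec:related}
{\bf UFL:} Metric Uncapacitated Facility Location is SIRPFL with one day and no limit. Guha and Khuller~\cite{GK} proved hardness below $\alpha_1$, and Li~\cite{Li} achieved $1.488$. The gap was closed in 2026. OpenAI~\cite{OAI} gave a new analysis within the iterative rounding framework of Byrka et al.\ (see~\cite{BGH}), and Hajiaghayi, Mahdian and Mirrokni~\cite{HMM} attained $\alpha_1$ exactly. Our upper bounds use one lemma of the preprint~\cite{HMM}, stated in Appendix~\ref{app:fl}.

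{\bf SIRPFL:} Byrka and Lewandowski~\cite{BL} observed that, without limits, the cost of a client is a concave function of its distance to the open depots. They reduced such functions to penalties. Our Lemma~\ref{lem:fl} is a direct combination of their reduction with the rounding of~\cite{HMM}. Our work lies in constructing concave functions that remain valid when clients compete for the fleet. For inventory routing with general routes and fixed depots, see Bosman and Olver~\cite{BO}.

{\bf Broadcast Scheduling:} If trips and depots are free, the uncapacitated problem with daily limits is broadcast scheduling with time reversed. We borrow two devices from that area. One is to cut a fractional schedule into pieces and match the pieces to days~\cite{EH,GKPS}. The other is to choose offsets block by block with a linear program~\cite{BCS}. Meeting all deadlines in broadcast scheduling is NP-hard~\cite{CEGK}, and Theorem~\ref{thm:exact} is a version of that fact.

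\section{Uncapacitated SIRPFL}\label{sec:uncap}
We begin with a relaxation and three tools that serve all variants. For a vector $y$ indexed by days, write $y(I)=\sum_{s\in I}y_s$ and $|y|=\sum_sy_s$. We use the convention $0\cdot\infty=0$ and ignore clients without demand.

No client needs more than $T$ trips on one day. For each client $v$ we will choose a convex function $\Phi_v:[0,T]^T\to[0,\infty]$, given by a linear program of polynomial size. It must satisfy the following: every delivery plan with $y_s$ trips on each day $s$ has holding cost at least $\Phi_v(y)$. The relaxation is
\begin{alignat}{2}
\min\quad&\sum_uf_uz_u+\sum_{u,v}x_{uv}\bigl(w_{uv}|y^{uv}|+\Phi_v(y^{uv})\bigr)\quad&&\nonumber\\
\text{s.t.}\quad&\textstyle\sum_ux_{uv}=1&&\forall v\label{c:assign}\\
&0\le x_{uv}\le z_u&&\forall u,v\label{c:open}\\
&\textstyle\sum_{u,v}x_{uv}y^{uv}_s\le K_s&&\forall s.\label{c:fleet}
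\end{alignat}
Constraints~\eqref{c:assign} and~\eqref{c:open} assign each client to open depots. The vector $y^{uv}$ is the schedule of $v$ when it is served from $u$, and Constraint~\eqref{c:fleet} is the daily limit. The program becomes linear when the description of $(y^{uv},\Phi_v(y^{uv}))$ is multiplied through by $x_{uv}$. Fix an optimal solution and discard the pairs with $x_{uv}=0$. Its opening, routing and holding costs satisfy $f^*+r^*+h^*\le\OPT$.

For a client $v$, divide $[0,1)$ into consecutive half-open intervals of lengths $x_{uv}$, in order of increasing $w_{uv}$. For $\theta$ in the interval of $u$, put $w_\theta=w_{uv}$ and $y^\theta=y^{uv}$. Define
\[
\bar y^v=\int_0^1y^\theta\,d\theta,\qquad c_v=\int_0^1\bigl(w_\theta|y^\theta|+\Phi_v(y^\theta)\bigr)d\theta .
\]
Then $\sum_v\bar y^v_s\le K_s$ and $\sum_vc_v=r^*+h^*$.

The first tool chooses the depots. It is proved in Appendix~\ref{app:fl}.

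\begin{lemma}\label{lem:fl}
Let $(x,z)$ satisfy \eqref{c:assign} and \eqref{c:open}. Let each $G_v:[0,\infty)\to[0,\infty)$ be nondecreasing, concave and computable in polynomial time. For fixed $\gamma\ge1$ and $\eps>0$, one can find in polynomial time a nonempty set $S$ with
\[
f(S)+\sum_vG_v(w(v,S))\le(1+\eps)\Bigl(\gamma\sum_uf_uz_u+(1+2e^{-\gamma})\sum_{u,v}x_{uv}G_v(w_{uv})\Bigr).
\]
\end{lemma}

We will usually filter first, as in~\cite{LV}. For $\eta\in(0,\frac12]$, each client keeps only the part $\theta<1-\eta$ of its assignment, and then $x$ and $z$ are divided by $1-\eta$. For this \emph{filtered solution}, the bound of Lemma~\ref{lem:fl} is
\begin{equation}\label{eq:filtered}
\frac{1+\eps}{1-\eta}\Bigl(\gamma f^*+(1+2e^{-\gamma})\sum_v\int_0^{1-\eta}G_v(w_\theta)\,d\theta\Bigr).
\end{equation}

The second tool chooses the days. The \emph{axis} of a vector $y$ is the half-line $[0,\infty)$, on which day $s$ occupies $[\sum_{r<s}y_r,\sum_{r\le s}y_r)$. The remainder $[|y|,\infty)$ belongs to a dummy day, which has no limit and produces no trip. A \emph{segment} is an interval $[p,p+\eta)$ on the axis.

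\begin{lemma}\label{lem:match}
Suppose that $\sum_vy^v_s\le M_s$ for all $s$, and that each client $v$ has pairwise disjoint segments on the axis of $y^v$. Let a cost be given for each pair of a segment and a day. One can assign each segment to a day that it overlaps, so that day $s$ receives at most $\lceil M_s/\eta\rceil$ segments. The total cost is at most the expected cost of sending each segment to the day of a uniformly random point in it.
\end{lemma}
\begin{proof}
The overlaps divided by $\eta$ form a fractional assignment with load at most $M_s/\eta$ on day $s$. The transportation polytope with capacities $\lceil M_s/\eta\rceil$ is integral.\qed
\end{proof}

The third tool is a standard form of the Beck--Fiala argument~\cite{BF}.

\begin{lemma}\label{lem:bf}
Let the coordinates of $a\ge0$ be divided into groups that each sum to $1$. Let $Q\ge0$ be a matrix with column sums at most $\Delta$, and let $c$ be a cost vector. One can select in polynomial time one positive coordinate per group so that the indicator $\hat a$ of the selection satisfies $c\cdot\hat a\le c\cdot a$ and $Q\hat a\le Qa+\Delta\mathbf 1$.
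\end{lemma}
\begin{proof}
Minimize the cost on the support of $a$, subject to the group equations and the row bounds $Qa$. Take an optimal vertex $a'$ and fix its integral coordinates. Suppose that $n>0$ fractional coordinates remain, in $g$ groups, with $m$ rows. Then $0<n-g\le m$. Over these rows and coordinates,
\[
\sum_{i,j}Q_{ij}(1-a'_j)\le\Delta(n-g)\le\Delta m.
\]
So some row cannot grow by more than $\Delta$, however the remaining coordinates are rounded. Delete that row and repeat.\qed
\end{proof}

For the rest of this section the vehicles are uncapacitated. Each positive demand $d^v_t$ defines the \emph{windows} $I=\{a,\dots,t\}$ for $1\le a\le t$. The penalty of $I$ is $\pi_I=d^v_t(h^v_{a-1,t}-h^v_{a,t})$ if $a\ge2$, and $\pi_I=\infty$ if $a=1$. Each demand is best served by the last visit up to its due date. By telescoping, the holding cost of a set of visit days is the total penalty of the windows that it misses. We therefore take
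\[
\Phi_v(y)=\sum_I\pi_I\,(1-y(I))^+,
\]
and identify a set of days with its indicator vector.

\subsection{Ratio $\alpha_1L/(L-1)+\eps$ with $\lceil LK_s\rceil$ Trips}
Let $\eta=1/L\le\frac12$. Whichever depots open, client $v$ will have to reserve a separate segment on the axis of $\bar y^v$ for each trip. This keeps the loads bounded and makes the clients independent again. A trip is then located only up to a segment, which loses $\eta$ of the coverage of a window. Filtering also loses $\eta$. The main point of the analysis is that we pay for only one of these two losses.

Fix a client $v$. Let window $I$ occupy $[\ell_I,\ell_I+\mu_I)$ on the axis of $\bar y^v$, where $\mu_I=\bar y^v(I)$. Set
\[
\lambda_I=\min\{1,(\mu_I/\eta-1)^+\}.
\]
If $\lambda_I>0$, the \emph{target} of $I$ is the closed interval $J_I=[\ell_I,\ \ell_I+\mu_I-\lambda_I\eta]$. Its length is $\max\{\eta,\mu_I-\eta\}\ge\eta$. A segment that starts in $J_I$ has at least a $\lambda_I$ fraction of its length inside $I$. A window with infinite penalty has $\mu_I\ge1\ge2\eta$, so it has $\lambda_I=1$. For a distance $D\ge0$, define
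\begin{equation}\label{eq:G}
G_v(D)=\sum_I(1-\lambda_I)\pi_I+\min_P\Bigl(D|P|+\sum_{I:\ \lambda_I>0,\ P\cap J_I=\emptyset}\lambda_I\pi_I\Bigr),
\end{equation}
where $P$ ranges over finite sets of points. This function is finite, nondecreasing and concave. Only right endpoints of targets are needed in $P$. The resulting covering program has an interval matrix, so a minimizer can be computed by linear programming.

\begin{algorithm}
\caption{Uncapacitated SIRPFL with daily limits}\label{alg:main}
\begin{algorithmic}[1]
\State Solve the relaxation and form the functions~\eqref{eq:G}.
\State Open the set $S$ given by Lemma~\ref{lem:fl} for the filtered solution and $\gamma=\alpha_1$.
\For{each client $v$}
\State Find a minimizer $P$ in~\eqref{eq:G} for $D=w(v,S)$, and mark the targets it meets.
\While{some target is marked}
\State Let $p$ be the least right endpoint of a marked target.
\State Create the segment $[p,p+\eta)$.
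\State Attach to it all marked targets containing $p$, and unmark them.
\EndWhile
\EndFor
\State Assign the segments to days by Lemma~\ref{lem:match}. A segment pays $\pi_I$ for each attached target $J_I$ such that its day is outside $I$.
\State Visit each client on the days assigned to its segments.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:realize}
Algorithm~\ref{alg:main} serves all demands with at most $\lceil LK_s\rceil$ trips on day $s$. Its routing and holding costs total at most $\sum_vG_v(w(v,S))$.
\end{proposition}
\begin{proof}
Each new point $p$ is the right endpoint of a target that lies strictly to the right of the previous point. These targets are pairwise disjoint and all meet $P$, so at most $|P|$ segments are created. They have length at least $\eta$, so the segments are disjoint. Lemma~\ref{lem:match} now gives the bound on trips.

The same lemma shows that the windows with attached targets cost at most $\sum(1-\lambda_I)\pi_I$ in total. These include all windows of infinite penalty. Such a window contains its whole segment, so it is visited. Every other window costs at most $\pi_I$, which~\eqref{eq:G} pays in full.\qed
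\end{proof}

To compare $G_v$ with the relaxation, we need optimal dual solutions that grow with the distance. The construction below is the best-fit rule for interval coloring~\cite{CL}. Its monotonicity is analogous to the inclusion property of optimal paging~\cite{MGST}.

\begin{lemma}\label{lem:dual}
Let $J_1,\dots,J_m$ be closed bounded intervals with penalties $p_j\in[0,\infty]$. There are nondecreasing functions $b_j$ such that, for all $D\ge0$,
\begin{equation}\label{eq:pack}
0\le b_j(D)\le p_j\quad\forall j,\qquad\sum_{j:\,q\in J_j}b_j(D)\le D\quad\forall q\in\mathbb R,
\end{equation}
and $\sum_jb_j(D)=\min_P\bigl(D|P|+\sum_{j:\,P\cap J_j=\emptyset}p_j\bigr)$.
\end{lemma}
\begin{proof}
Write $J_j=[l_j,r_j]$ with $r_1\le\dots\le r_m$. Place mass $D$ at $-\infty$. In step $j$, remove mass from positions strictly left of $l_j$, rightmost first, until $p_j$ has been removed or none is left there. Put the removed mass at $r_j$, and let $b_j(D)$ be its amount.

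\emph{Monotonicity.} Let $\omega$ be the mass distribution before step $j$. The step moves $\min\{p_j,\omega([-\infty,l_j))\}$. At a position $a<l_j$ it leaves
\[
\min\{\omega(\{a\}),\ (\omega([a,l_j))-p_j)^+\}.
\]
Both quantities are nondecreasing in $\omega$. By induction, every point mass and every $b_j$ is nondecreasing in $D$.

\emph{Feasibility.} After step $j$, the mass in $[a,\infty)$ equals
\[
M(a)=\max_{q\ge a}\sum_{i\le j:\,q\in J_i}b_i
\]
for every real $a$. Indeed, step $j$ changes both quantities in the same way. They become $\max\{M(a),M(l_j)+b_j\}$ for $a\le l_j$, become $M(a)+b_j$ for $l_j<a\le r_j$, and stay zero for $a>r_j$. Hence $b_j=\min\{p_j,D-M(l_j)\}$, with $M$ taken before the step. So $b$ is the lexicographically largest solution of~\eqref{eq:pack}.

\emph{Optimality.} By total unimodularity and duality, the minimum in the statement is the maximum of $\sum_jb_j$ subject to~\eqref{eq:pack}. Let $b'$ be the lexicographically largest maximizer. Suppose that it first differs from $b$ at $j$, so that $b'_j<b_j$. Since $b'_j$ cannot be raised, some point of $J_j$ has a tight constraint. Let $q$ be the leftmost one. As $b$ is feasible, there is $k>j$ with $q\in J_k$ and $b'_k>0$. This interval contains every tight point of $J_j$. Moving a small amount from $b'_k$ to $b'_j$ therefore gives a lexicographically larger maximizer, a contradiction.\qed
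\end{proof}

\begin{proposition}\label{prop:key}
Every client satisfies $\int_0^{1-\eta}G_v(w_\theta)\,d\theta\le c_v$.
\end{proposition}
\begin{proof}
Let $e_I=\int_0^1(1-y^\theta(I))^+d\theta$. The holding part of $c_v$ is $\sum_I\pi_Ie_I$, and $e_I\ge1-\mu_I$. If $\lambda_I<1$, then $\mu_I\le(1+\lambda_I)\eta$, and so
\begin{equation}\label{eq:short}
e_I\ge1-\eta-\lambda_I\eta\ge(1-\lambda_I)\eta .
\end{equation}

Let $\nu^\theta$ be the measure that spreads $y^\theta_s$ uniformly over day $s$ on the axis of $\bar y^v$. Its average over $\theta$ is Lebesgue measure on $[0,|\bar y^v|)$. For a window with a target, put $\chi^\theta_I=\min\{1,\nu^\theta(J_I)\}$. The part of the window outside $J_I$ has length $\lambda_I\eta$. Hence
\begin{equation}\label{eq:miss}
\int_0^1(1-\chi^\theta_I)\,d\theta\le e_I+\lambda_I\eta .
\end{equation}

Apply Lemma~\ref{lem:dual} to the targets with penalties $\lambda_I\pi_I$. Put $b^\theta_I=b_I(w_{\min\{\theta,1-\eta\}})$ and $b^*_I=b_I(w_{1-\eta})$. Integrating~\eqref{eq:pack} against $\nu^\theta$ gives
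\begin{equation}\label{eq:route}
\sum_Ib^\theta_I\chi^\theta_I\le w_\theta|y^\theta| .
\end{equation}
By monotonicity $b^\theta_I\le b^*_I$, with equality for $\theta\ge1-\eta$. Together with~\eqref{eq:miss}, this yields
\[
\int_0^{1-\eta}b^\theta_I\,d\theta=\int_0^1b^\theta_I\,d\theta-\eta b^*_I
\le\int_0^1b^\theta_I\chi^\theta_I\,d\theta+b^*_I\bigl(e_I-(1-\lambda_I)\eta\bigr).
\]
Set $b^*_I=0$ for windows without a target. Summing over windows and using~\eqref{eq:route}, we get
\begin{multline*}
\int_0^{1-\eta}G_v(w_\theta)\,d\theta\le\int_0^1w_\theta|y^\theta|\,d\theta\\
+\sum_I\Bigl[(1-\eta)(1-\lambda_I)\pi_I+b^*_I\bigl(e_I-(1-\lambda_I)\eta\bigr)\Bigr].
\end{multline*}
It remains to bound each bracket by $\pi_Ie_I$.
\begin{enumerate}
\item If $\lambda_I=1$, the bracket is $b^*_Ie_I\le\pi_Ie_I$. This covers infinite penalties, for which $e_I=0$.
\item If $\lambda_I<1$, the coefficient of $b^*_I$ is nonnegative by~\eqref{eq:short}. Since $b^*_I\le\lambda_I\pi_I$, the bracket is at most
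\[
\lambda_I\pi_Ie_I+(1-\lambda_I)\pi_I(1-\eta-\lambda_I\eta).
\]
By~\eqref{eq:short} again, this is at most $\pi_Ie_I$.\qed
\end{enumerate}
\end{proof}

By Propositions~\ref{prop:realize} and~\ref{prop:key} and the bound~\eqref{eq:filtered}, the algorithm pays at most $\frac{1+\eps}{1-\eta}\alpha_1(f^*+r^*+h^*)$. Rescaling $\eps$ gives our main result.

\begin{theorem}\label{thm:main}
For every rational $L\ge2$ and every $\eps>0$, Algorithm~\ref{alg:main} finds a solution of Uncapacitated SIRPFL that costs at most $\bigl(\alpha_1\frac L{L-1}+\eps\bigr)\OPT$ and makes at most $\lceil LK_s\rceil$ trips on each day $s$.
\end{theorem}

\subsection{Ratio $\alpha_2+\eps$ with Few Extra Trips}
To stay close to the limits we reverse the order of the decisions. Each client first reserves a set of days. Once the depots are open, it uses the best subset of them.

\begin{proposition}\label{prop:reserve}
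One can find sets of days $C_v$ with $\sum_v\Phi_v(C_v)\le h^*$ such that each day $s$ is in at most $2K_s$ sets. For any fixed integer $k\ge1$, the same holds with $(1+1/k)K_s+2k+1$ in place of $2K_s$.
\end{proposition}
\begin{proof}
By convexity, $\sum_v\sum_I\pi_I(1-\mu_I)^+\le h^*$. So it suffices to round a random choice that meets each window with probability at least $\min\{1,\mu_I\}$.

For the first bound, follow~\cite{GKPS} and cover $[0,|\bar y^v|)$ by consecutive segments of length $\frac12$. A window either contains a segment or meets at most two. So it covers a fraction at least $\min\{1,\mu_I\}$ of some segment. Charge that segment $\pi_I$ if its day is outside $I$, and apply Lemma~\ref{lem:match}. The assigned days form $C_v$.

For the second bound, cover $[0,|\bar y^v|)$ by cells $[j,j+1)$ in consecutive groups of $k$, extending into the dummy day if necessary. We select one cell in each group and call it a \emph{joint}. Apply Lemma~\ref{lem:bf} with value $1/k$ on each cell and with the overlaps of cells and days as the matrix. The joints of all clients then overlap day $s$ in total length at most $K_s/k+1$.

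Cut each client's sequence of cells at the joints, and include each joint in the blocks on both sides. A block has at most $2k$ cells, and any two adjacent cells share a block. Each block chooses an offset $\xi\in[0,1)$ and reserves the days containing $j+\xi$ for its cells $[j,j+1)$. It has $O(T)$ distinct choices. Under uniform offsets, day $s$ has expected load at most $(1+1/k)K_s+1$.

The initial part of length $\min\{1,\mu_I\}$ of a window lies in one block. That block meets $I$ with at least this probability, and we charge it $\pi_I$ if it does not. Now apply Lemma~\ref{lem:bf} with blocks as groups, days as rows and $\Delta=2k$.\qed
\end{proof}

Given these sets, define
\[
G_v(D)=\min_{B\subseteq C_v}\bigl(D|B|+\Phi_v(B)\bigr)-\Phi_v(C_v).
\]
This function is nonnegative, nondecreasing and concave. It is again computed by a covering program with an interval matrix.

\begin{proposition}\label{prop:thin}
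For all $D\ge0$ and all $y$, we have $G_v(D)\le2D|y|+\Phi_v(y)$.
\end{proposition}
\begin{proof}
Place points at unit spacing with a uniform offset on the axis of $y$. Let $B_0$ be the set of days that contain them. Then $\mathbb E|B_0|\le|y|$ and $\mathbb E\,\Phi_v(B_0)=\Phi_v(y)$.

For each day of $B_0$, put into $B$ the nearest day of $C_v$ at or before it and the nearest at or after it, when these exist. Then $|B|\le2|B_0|$. A window that meets both $B_0$ and $C_v$ also meets $B$. Hence $\Phi_v(B)\le\Phi_v(B_0)+\Phi_v(C_v)$.\qed
\end{proof}

Apply Lemma~\ref{lem:fl} to the unfiltered solution with $\gamma=\alpha_2$, so that $1+2e^{-\gamma}=\alpha_2/2$. The total cost is at most
\[
h^*+(1+\eps)\bigl(\alpha_2f^*+\tfrac{\alpha_2}2(2r^*+h^*)\bigr).
\]
Since $1+\alpha_2/2\le\alpha_2$, we have proved the following.

\begin{theorem}\label{thm:small}
For every $\eps>0$, one can find in polynomial time a solution of Uncapacitated SIRPFL of cost at most $(\alpha_2+\eps)\OPT$ with at most $2K_s$ trips on each day $s$. For any fixed integer $k\ge1$, the same ratio is achievable with at most $(1+1/k)K_s+2k+1$ trips.
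\end{theorem}

\begin{corollary}\label{cor:price}
Suppose that the limits in Uncapacitated SIRPFL are replaced by an extra cost $gK$, where $g\ge0$ is given and $K$ is the largest number of trips on a day. This problem has an $(\alpha_2+\eps)$-approximation.
\end{corollary}
\begin{proof}
For each $K\le|V|$, run the first algorithm of Theorem~\ref{thm:small} with all limits equal to $K$, skipping infeasible relaxations. For the optimal $K$, the extra cost at most doubles.\qed
\end{proof}

\section{Capacitated SIRPFL}\label{sec:cap}
With vehicle capacities we round the depots and the days in separate stages. Let $1/\eta\ge2$ be an integer, and put $\sigma=1-\eta$. For any admissible choice of $\Phi_v$, define the nondecreasing concave function
\begin{equation}\label{eq:Gcap}
G_v(D)=\min\{D|y|+\Phi_v(y):\ y\in[0,T]^T,\ y\le\bar y^v/\eta\}.
\end{equation}

\begin{proposition}\label{prop:slide}
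The function~\eqref{eq:Gcap} satisfies $\int_0^{1-\eta}G_v(w_\theta)\,d\theta\le c_v$.
\end{proposition}
\begin{proof}
For $\theta\le1-\eta$, the vector $\frac1\eta\int_\theta^{\theta+\eta}y^\phi\,d\phi$ is feasible in~\eqref{eq:Gcap}. Convexity and $w_\theta\le w_\phi$ give
\[
G_v(w_\theta)\le\frac1\eta\int_\theta^{\theta+\eta}\bigl(w_\phi|y^\phi|+\Phi_v(y^\phi)\bigr)d\phi .
\]
Integrate over $\theta$.\qed
\end{proof}

It remains to round the schedule of one client, whose index we omit. A \emph{$\rho$-rounding} is a polynomial-time procedure that takes $D$ and a vector $y$ with $\Phi(y)<\infty$, and chooses disjoint segments inside $[0,|y|)$. For every assignment of these segments to days that they overlap, it must produce a delivery plan with at most six trips per segment, made on that segment's day. With trips priced at $D$, the plan must cost at most $\frac\rho\sigma(D|y|+\Phi(y))$.

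All our roundings use the segments that start at $\xi,\xi+\sigma,\xi+2\sigma,\dots$ and fit inside $[0,|y|)$, where $\xi$ is uniform in $[0,\sigma)$. Their expected number is at most $|y|/\sigma$. The cost bounds below change only when a segment endpoint crosses a day boundary. So a suitable $\xi$ can be found by trying $O(T)$ values.

\subsection{Splittable Demands}
\begin{proposition}\label{prop:add}
For additive holding costs, the splittable variant has a choice of $\Phi$ with a $1$-rounding that uses one trip per segment.
\end{proposition}
\begin{proof}
Write $d(r,t]$ and $y(r,t]$ for sums over the days $r+1,\dots,t$. For integral $y$, the stock at the end of day $r$ is at least $\max_{t>r}(d(r,t]-Uy(r,t])^+$. Delivering as late as possible attains this bound for all $r$ at once. The vector $y$ is feasible exactly when the bound is zero for $r=0$.

We use a convex extension of this formula in the spirit of Pochet and Wolsey~\cite{PW}. For $a\in[0,U)$, put $m_{r,t}(a)=\lceil(d(r,t]-a)/U\rceil$. With $h_0=\infty$, define
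\[
\Delta_r(y,a)=\max_{t>r}\bigl(m_{r,t}(a)-y(r,t]\bigr)^+,\qquad
\Phi(y)=\sum_{r=0}^{T-1}h_r\int_0^U\Delta_r(y,a)\,da .
\]
Since $\int_0^U\lceil(X-a)/U\rceil^+da=X^+$ for every real $X$, this is the optimal holding cost when $y$ is integral. Each integral splits into at most $T+1$ pieces that do not depend on $y$. Thus $\Phi$ is given by a linear program of polynomial size.

Fix $r$ and $a$, and let $\hat y$ count the segments assigned to each day. The first of the points $\xi+j\sigma$ at or after the end of day $r$ is at distance $\sigma(1-\zeta)$ from it, where $\zeta$ is uniform in $(0,1]$. So for every $t>r$, at least $\lfloor(y(r,t]-\eta)/\sigma+\zeta\rfloor$ segments lie entirely within the days $r+1,\dots,t$. If $m=m_{r,t}(a)\ge1$, then $m\sigma+\eta\le m$, and therefore
\[
m-\hat y(r,t]\le\Bigl\lceil\frac{m\sigma+\eta-y(r,t]}{\sigma}-\zeta\Bigr\rceil\le\Bigl\lceil\frac{\Delta_r(y,a)}\sigma-\zeta\Bigr\rceil .
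\]
Terms with $m\le0$ contribute nothing. Hence $\Delta_r(\hat y,a)\le\lceil\Delta_r(y,a)/\sigma-\zeta\rceil^+$ for every assignment. This bound has expectation $\Delta_r(y,a)/\sigma$. For $r=0$ it is always zero, so $\hat y$ is feasible.\qed
\end{proof}

\begin{proposition}\label{prop:mono}
For monotone holding costs, the splittable variant has a choice of $\Phi$ with a $2$-rounding.
\end{proposition}
\begin{proof}
We use the single-client relaxation of~\cite{JR}. Let $\Phi(y)$ be the minimum of $\sum_{s\le t}d_th_{s,t}a_{s,t}$ subject to
\[
\sum_{s\le t}a_{s,t}=1,\qquad0\le a_{s,t}\le y_s,\qquad\sum_td_ta_{s,t}\le Uy_s,
\]
where $t$ ranges over the positive demands. Spread an optimal $a_{s,t}$ uniformly over day $s$ on the axis. Demand $t$ then has a probability density $g_t\le1$ on $[0,B_t)$, where $B_t\ge1$ is the end of day $t$. Also $\sum_td_tg_t\le U$ everywhere. Put $H_t(q)=d_th_{s,t}$ for $q$ in day $s$. This function is nonincreasing, so
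\begin{equation}\label{eq:last}
\sum_t\int_{B_t-1}^{B_t}H_t(q)\,dq\le\sum_t\int_0^{B_t}g_t(q)H_t(q)\,dq=\Phi(y).
\end{equation}

Let $p_t$ be the start of the last segment that ends by $B_t$. It is uniform in $(B_t-1,B_t-\eta]$. If $q\le p_t$, send the part of demand $t$ located at $q$ to the first segment that starts at or after $q$. Otherwise send it to the segment at $p_t$. All deliveries are on time. A segment starting at $p$ receives only parts located in $(p-\sigma,p+1)$. It thus carries at most $2U$, and two trips suffice.

Charge each delivery as if it took place on the earliest day of its segment. The parts moved to the right cost at most $\Phi(y)$. The others cost at most $\sum_tH_t(p_t)$, whose expectation is at most $\Phi(y)/\sigma$ by~\eqref{eq:last}.\qed
\end{proof}

\subsection{Unsplittable Demands}
Both choices of $\Phi$ above are also lower bounds for unsplittable plans.

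\begin{proposition}\label{prop:unsplit}
The unsplittable variant has a $2$-rounding for additive holding costs and a $3$-rounding for monotone holding costs.
\end{proposition}
\begin{proof}
For additive costs, take the plan of Proposition~\ref{prop:add} and let the delivered units serve the demands in order of due date. This preserves feasibility and cost. Each trip is now the last trip of at most one split demand. Give every split demand its own trip on the day of its last trip. Each segment has at most two trips, and the holding cost does not rise.

For monotone costs, take the fractional assignment of demands to segments from Proposition~\ref{prop:mono}. Apply Lemma~\ref{lem:bf} with demands as groups, segments as rows and $\Delta=U$. Each demand goes to one segment, each segment receives at most $3U$, and the holding charge does not rise.

Pack each segment so that no two of its trips can be merged. A segment with volume $X$ then uses at most $\max\{1,2X/U\}\le6$ trips. The total volume is at most $U|y|$. So the number of trips is at most the number of segments plus $2|y|$, which is at most $3|y|/\sigma$ in expectation.\qed
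\end{proof}

The full algorithm is as follows. Apply Lemma~\ref{lem:fl} to the filtered solution, with the functions $\frac\rho\sigma G_v$ and $\gamma=\alpha_\rho$. For each client take a minimizer $y^v$ in~\eqref{eq:Gcap} at $D=w(v,S)$, and apply the $\rho$-rounding. Assign all segments to days by Lemma~\ref{lem:match}.

Since $\sum_vy^v_s\le K_s/\eta$, day $s$ has at most $6K_s/\eta^2$ trips. By~\eqref{eq:filtered} and Proposition~\ref{prop:slide}, the cost is at most $(1+\eps)\alpha_\rho\OPT/\sigma^2$. Taking $\eta=\Theta(\eps)$ and rescaling $\eps$ gives the following.

\begin{theorem}\label{thm:cap}
For every $\eps\in(0,1)$, there are polynomial-time algorithms that make $O(1/\eps^2)K_s$ trips on each day $s$ and have ratio $\alpha_2+\eps$ for Capacitated Splittable SIRPFL and $\alpha_3+\eps$ for Capacitated Unsplittable SIRPFL. For additive holding costs, the ratios are $\alpha_1+\eps$ and $\alpha_2+\eps$.
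\end{theorem}

\section{Conclusion}\label{sec:concl}
All three variants of SIRPFL have small constant ratios under daily fleet limits, provided that the limits may be exceeded by a constant factor. For the uncapacitated variant with factor $L\ge2$, the approximation threshold is at most $\alpha_1L/(L-1)$, and it is strictly above $\alpha_1$ unless $\mathrm P=\mathrm{NP}$. We have not determined how fast it approaches $\alpha_1$, and we do not claim that the ratios $\alpha_2$ and $\alpha_3$ are optimal. Our fleet is shared among the depots. A separate limit at each depot is not covered by these arguments.

\appendix
\section{Hardness of SIRPFL with Daily Limits}\label{app:hard}
Both reductions give each client a list of \emph{required intervals} of days, with distinct last days. An interval is encoded by a unit demand due on its last day. The holding cost is zero inside the interval and a large number before it.

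\subsection{The Limits Must Be Exceeded}
\begin{theorem}\label{thm:exact}
For Uncapacitated SIRPFL with every $K_s=1$, it is NP-hard to decide whether $\OPT=0$.
\end{theorem}
\begin{proof}
Take an instance of Exact Cover by $3$-Sets with $3q$ elements and $N$ triples. Let $X_e$ be the set of triples containing $e$. After duplicating the triples and rejecting trivially infeasible instances, we may assume $2\le|X_e|\le N-q+1$. The triples are the clients. All distances and opening costs are zero.

The horizon starts with $N$ spare days, which make the instance feasible. Then comes one round of $N$ days for each element $e$. The round has four consecutive parts, of lengths
\[
q-1,\qquad1,\qquad|X_e|-1,\qquad N-q-|X_e|+1 .
\]
Clients in $X_e$ require the union of parts 2 and 3. The others require the whole round. Every client also requires the interval formed by parts 3 and 4 of a round and parts 1 and 2 of the next.

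A solution of cost zero visits each client exactly once per round. Call a client \emph{early} in a round if this visit is in part 1 or 2. Exactly $q$ clients are early in the round of $e$, and exactly one of them is in $X_e$. A client that is early in one round is early in the next. So the set of early clients never changes, and it is an exact cover.

Conversely, given an exact cover, visit its triples in parts 1 and 2 and the others in parts 3 and 4, giving parts 2 and 3 to $X_e$.\qed
\end{proof}

With $g=1$, the same instances show that the problem of Corollary~\ref{cor:price} is NP-hard to approximate within any factor below $2$.

\subsection{No Fixed Factor Gives Ratio $\alpha_1$}
We use two known gap problems.

\emph{Label cover}~\cite{Fei,Raz}. An instance is a simple biregular bipartite graph with left side $X$ and left labels $1,\dots,q$. Each edge projects left labels to right labels. For every $\eps>0$, it is NP-hard to distinguish satisfiable instances from those in which no labeling satisfies more than an $\eps$ fraction of the edges. The label sets and degrees are bounded in terms of $\eps$.

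\emph{Coverage}~\cite{Fei,FLT}. For all $c_0,\eps>0$, it is NP-hard to distinguish the following cases for a set system on $n$ elements and an integer $t$. In the first, some $t$ sets cover all elements. In the second, any $m\le c_0t$ sets leave at least $((1-1/t)^m-\eps)n$ elements uncovered. Bounded $t$ can be handled by enumeration, so we may replace $(1-1/t)^m$ by $e^{-m/t}$.

\begin{proposition}\label{prop:lc}
For every $L\ge1$ there is $\rho>1$ such that the following cases are NP-hard to distinguish, given required intervals, limits $K_s\in\{1,\infty\}$ and an integer $N$.
\begin{enumerate}
\item All intervals can be met with $N$ trips that obey the limits.
\item Meeting all intervals with at most $\lceil LK_s\rceil$ trips on each day $s$ takes at least $\rho N$ trips.
\end{enumerate}
\end{proposition}
\begin{proof}
Put $k=\lceil L\rceil+1$ and take a label cover instance with $\eps=1/k^2$. A \emph{conflict} consists of a right vertex, $k$ distinct neighbors $v_1,\dots,v_k$, and labels $l_1,\dots,l_k$ whose projections to that vertex are pairwise distinct.

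The clients are the vertices of $X$. There are $8kq$ epochs, each with one round of $2q-1$ days for every conflict. The middle day of a round has limit $1$, and the others are unlimited. In this round, $v_i$ \emph{owns} $q$ consecutive days, of which the $l_i$-th is the middle day. Each client requires every minimal interval that contains $q$ of its own days. Let $n_v$ be the number of rounds involving $v$, and put $N=\sum_vn_v$. Each $n_v$ is at most a constant $B$ depending on $L$.

Given a satisfying labeling, visit a client with label $l$ on its $l$-th own day in each of its rounds. This meets all intervals with $N$ trips. Two clients on the same middle day would have different projections, so the limits hold.

For soundness, note that $v$ needs a trip on an own day in each of its rounds. Call $v$ \emph{tight} if it has only $n_v$ trips. The positions of these trips give $v$ one label per round. The labels never increase, since an increase skips $q$ consecutive own days. So a tight client changes its label within fewer than $q$ epochs.

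Suppose that fewer than $|X|/(8k)$ clients are not tight. Then in some epoch all but $|X|/(4k)$ clients are tight and do not change their label. Give these clients their labels, and label all remaining vertices arbitrarily. Choose a random right vertex and $k$ independent random neighbors. An exceptional client is chosen with probability at most $1/4$. Two given neighbors have equal projections with probability at most $\eps$, as otherwise projecting from a random neighbor would satisfy more than an $\eps$ fraction of the edges. Since $1/4+\binom k2\eps<1$, some conflict has all $k$ of its clients on its middle day. This exceeds $\lceil L\rceil$.

Hence there are at least $N+|X|/(8k)$ trips, and $\rho=1+1/(8kB)$ works.\qed
\end{proof}

\begin{theorem}\label{thm:gap}
For every $L\ge1$ there is $\delta>0$ with the following property. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm for Uncapacitated SIRPFL achieves cost $(\alpha_1+\delta)\OPT$ with at most $\lceil LK_s\rceil$ trips on each day $s$.
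\end{theorem}
\begin{proof}
Reduce the same formula both to a coverage instance and to an instance of Proposition~\ref{prop:lc}. Use the metric of~\cite{GK}. An element is at distance $1$ from the sets containing it and $3$ from the other sets. All other distances are $2$. At each element put a copy of all the clients, and give each copy its own stretch of days. Write $\alpha=\alpha_\rho$. Each set has opening cost $f$, where $tf=(\alpha-\rho)nN$ up to an arbitrarily small rounding error. All other opening costs are prohibitive.

If the formula is satisfiable, then $\OPT\le tf+nN$. Otherwise, consider a solution within the enlarged limits that opens $\gamma t$ sets, where $\gamma\le c_0$. It costs at least
\[
\bigl(\gamma(\alpha-\rho)+\rho(1+2e^{-\gamma}-2\eps)\bigr)nN .
\]
Since $\alpha-\rho=2\rho e^{-\alpha}$, this is smallest at $\gamma=\alpha$, where it equals $\alpha(tf+nN)-2\rho\eps nN$. For large $c_0$, opening more than $c_0t$ sets is more expensive still. Thus every ratio below $\alpha_\rho$ is NP-hard to achieve, and $\alpha_\rho>\alpha_1$.\qed
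\end{proof}

\section{Facility Location with Concave Connection Costs}\label{app:fl}
We first state the result that we use from~\cite{HMM}. Let
\[
A(t)=1+2\int_0^1(1-e^{-ts})\,ds .
\]
This function is increasing and concave, with $A(0)=1$ and $A(1)=1+2/e$. Let the unopened facilities have values $z_i\in(0,1]$. The \emph{state} of a client at $v$ consists of a number $b\ge0$ and values $0\le a_i\le z_i$ whose sum $y$ is at most $1$. Put $W=\sum_ia_iw_{iv}$. The potential of the state at parameter $t\in[0,1]$ is
\[
\phi=\bigl(A(t)+A'(t)(y-t)\bigr)W+(1-y)b .
\]

\begin{lemma}[{\cite[Lemma 3.3 and Corollary 3.6]{HMM}, based on~\cite{OAI}}]\label{lem:hmm}
Suppose that $\sum_iz_i\ge1$. Given $t\in[0,1]$ and $\delta>0$, there are coefficients $q_{hi}\in[0,1]$ with $q_{ii}=1$ and $\sum_hz_hq_{hi}=1$ that have the following property for every client state. On opening $h$, replace $a_i$ by $a_i(1-q_{hi})$ and $b$ by $\min\{b,w_{hv}\}$. Then keep only the prefix of the $a_i$, in order of distance, that minimizes the potential. The resulting potential $\phi_h$ satisfies
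\[
\sum_hz_h(\phi_h-\phi)\le tA''(t)(y-t)W+2\delta W .
\]
\end{lemma}

The coefficients solve piecewise linear equations that involve a rational $\delta$-approximation of $A'(t)/2$. They can therefore be computed in time polynomial in the input and $\log(1/\delta)$. In~\cite{HMM} the number $b$ is an auxiliary distance. The proof there uses only its update rule, so we may start it at a penalty.

\begin{proof}[of Lemma~\ref{lem:fl}]
Truncate $z$ at $1$. As in~\cite{BL}, concavity lets us write
\[
G_v(D)=G_v(0)+\sum_pm_{vp}\min\{D,p\}
\]
at all distances $D$ from $v$. Here $m_{vp}\ge0$, and $p$ ranges over the positive distances from $v$. We may drop the constants. Treat each pair $j=(v,p)$ as a client with weight $m_j$ that pays $\min\{p,w(v,S)\}$, and let $g(S)$ be the weighted total. Put
\[
F=\sum_uf_uz_u,\qquad C_j=\sum_ux_{uv}\min\{w_{uv},p\},\qquad C=\sum_jm_jC_j,\qquad\tau=\gamma-1 .
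\]

\emph{Rounding.} Start with no open facility. Client $j$ starts with $b_j=p$, and with $a_{uj}=x_{uv}$ if $w_{uv}<p$ and $a_{uj}=0$ otherwise. With $O$ denoting the open set, consider
\[
\Psi=e^\tau\Bigl(f(O)+\sum_if_iz_i\Bigr)+\sum_jm_j\phi_j .
\]
Before each step, set $t$ to the mean of the $y_j$ with weights $m_jW_j$, or arbitrarily if these weights vanish. Tangents of $A$ lie above $A$, so this choice minimizes $\Psi$ over $t$. Initially $\Psi\le e^\tau F+(1+2/e)C$.

While $\sum_iz_i\ge1$, open a facility $h$, replace each $z_i$ by $z_i(1-q_{hi})$, and update the clients. Suppose that $h$ is drawn in proportion to $z_h$. Then the facility part of $\Psi$ is unchanged in expectation. The terms $tA''(t)m_j(y_j-t)W_j$ from Lemma~\ref{lem:hmm} sum to zero. So some $h$ raises $\Psi$ by at most $2\delta C$, and we choose it. There is at least one step, and there are at most $|V|$.

When $\sum_iz_i<1$, open at most one more facility, choosing $i$ with probability $z_i$. Client $j$ then pays at most $W_j+(1-y_j)b_j\le\phi_j$ in expectation. The best outcome $S_0$ therefore satisfies
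\[
e^\tau f(S_0)+g(S_0)\le e^\tau F+(1+2/e+2\delta|V|)C .
\]

\emph{Augmentation} (cf.~\cite{HMM,MYZ}). Add each $u$ independently with probability $1-e^{-\tau z_u}$, using the original $z$. The expected added opening cost is at most $\tau F$. For client $j$, let $X(r)=\sum_{u:\,w_{uv}\le r}x_{uv}$. No facility is added within distance $r$ with probability at most
\[
e^{-\tau X(r)}\le e^{-\tau}+(1-e^{-\tau})(1-X(r)).
\]
Integrating over $r$, a client that paid $b\le p$ now pays at most $e^{-\tau}b+(1-e^{-\tau})C_j$ in expectation. The expected total is at most
\[
f(S_0)+e^{-\tau}g(S_0)+\tau F+(1-e^{-\tau})C\le\gamma F+(1+2e^{-\gamma}+2\delta|V|)C .
\]
This step is derandomized by conditional expectations.

\emph{Precision.} After each rounding step, round all $z_i$ and $a_{ij}$ down to a common fine grid. This preserves $a_{ij}\le z_i$ and raises $\phi_j$ by at most $|V|p$ times the grid width. Evaluate the remaining real numbers approximately. Let $1/Q$ be a common unit of all $f_u$ and $G_v(w_{uv})$. With polynomially many bits, all errors together are at most $\eps/((1+\eps)Q)$. The cost of the output is either zero or at least $1/Q$, so the factor $1+\eps$ absorbs them.\qed
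\end{proof}

\end{document}
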